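# Does FedAvg Lose Any Representability When Learning from Decentralized Non-IID Unlabeled Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized self-supervised learning (Dec-SSL) tolerates long local training on heterogeneous data. Wang et al. (2023) explained this in a linear model with $K$ label-skewed sources, by showing that exact minimizers represent the relevant directions up to an error $O(d^{-4/5})$. We study the models that FedAvg produces in the same setting and determine their error, including its leading constant. After one sufficiently long round from a random initialization, the local training times may be arbitrary, and each round may use any fixed fraction $\rho$ of the sources. With $n$ samples per source and full participation, the error settles at $(1+o(1))\,4d^{1/5}/(Kn)$, however long the local training is. When the embedding dimension is $o(d)$, no rotation-equivariant learner does better, even with pooled and labeled data. With random participation and local training time $h$, the error of the leading $K$ features grows by the factor $1+\frac{1-\rho}{\rho}\tanh\frac h2$. Local training is modeled by gradient flow.

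## 1 Introduction

Unlabeled data are often spread over sources with very different distributions. A simple way to learn from them is FedAvg (McMahan et al., 2017): every source trains a copy of a self-supervised model, and a server occasionally averages the weights. Long local training can bias this procedure, even for convex losses (Karimireddy et al., 2020; Pathak & Wainwright, 2020). Wang et al. (2023) nevertheless observed little damage in self-supervised experiments.

Their main theorem concerns a linear model. It bounds by $O(d^{-4/5})$ the squared distance from each of $K$ relevant directions to the feature space of the global minimizer. It gives the same bound for each local minimizer, with one direction excluded. Chen et al. (2026) extended such bounds to masked objectives and communication graphs.

These results do not control FedAvg. The objective is nonconvex and has a continuum of minimizers, and two minimizers can average to zero. This leaves a question:

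> *How much representability does FedAvg give up by training locally and by leaving sources out?*

**Contributions.** (i) We compute the errors of the local and global minimizers in all $K$ directions and prove matching lower bounds. (ii) Our main result, Theorem 4.1, gives the asymptotically exact error of the FedAvg iterates. It holds simultaneously over training schedules, with no upper limit on the local training time. (iii) We deduce that FedAvg with full participation attains the optimal centralized error, and we find the exact cost of partial participation. Appendix A compares these results with earlier work.

## 2 Preliminaries and Overview

**Self-supervised representation learning.** Source $k\in[K]$ holds $n$ samples in $\mathbb R^d$, with empirical second-moment matrix $X_k$. The encoder is $x\mapsto wx$, where $w\in\mathbb R^{m\times d}$ and $2K\le m\le d$. After integrating out the Gaussian augmentations, the linear SimSiam loss of Wang et al. is

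$$\mathcal L_k(w)=-\operatorname{tr}(wX_kw^\top)+\tfrac12\|w^\top w\|_F^2. \tag{1}$$

The global objective is $K^{-1}\sum_k\mathcal L_k$.

**Decentralized SSL.** Let $\tau=d^{1/5}$. In round $t\ge0$, every source $k$ in a set $\mathcal M_t$ starts from the current model $w^t$ and follows

$$\frac{dw}{ds}=-\frac{2}{\tau^2}\nabla\mathcal L_k(w),\qquad 0\le s\le h_t. \tag{2}$$

The next model $w^{t+1}$ is the plain average of the endpoints. Thus $\delta$ gradient steps of small size $\eta$ correspond to $h_t=\tau^2\eta\delta/2$. The entries of $w^0$ are IID $\mathcal N(0,d^{-2})$, independent of the data.

### 2.1 Overview of Our Study

**Terminology & setup.** Fix $\rho\in(0,1]$. A *schedule* is a sequence $(\mathcal M_t,h_t)_{t\ge0}$ with

$$|\mathcal M_t|\ge\rho K,\qquad 0<h_t<\infty,\qquad h_0\ge2\log d.$$

It may depend on the data. All limits are taken as $d\to\infty$, and "with high probability" means with probability $1-o(1)$.

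**Questions of interest.** (i) What is the smallest error that these data allow? (ii) How far is FedAvg from it, as a function of the schedule?

## 3 The Minimizers of Dec-SSL Are Statistically Optimal

We begin with question (i), whose answer is the benchmark for FedAvg.

**Data heterogeneity.** We keep the model of Wang et al., with $K=\Theta(d^{1/20})$, $\mu=d^{-1/5}$ and any $n\ge d$. All but $O(d^{1/5})$ samples at source $k$ have the form

$$x=\pm e_k-\tau\sum_{i\in[K]\setminus\{k\}}q_ie_i+\mu\xi,$$

and the two signs occur equally often. Here $q_i$ is uniform on $\{0,1\}$ and $\xi\sim\mathcal N(0,I_d)$, all independently. The remaining samples come from rare classes and have the form $e_i+\mu\xi$ with $i\in[K]\setminus\{k\}$. Set

$$\nu^2=\frac{4\mu^2d}{\tau^2n}=\frac{4d^{1/5}}n.$$

**Definition 3.1** (Representability; Wang et al., 2023). For a subspace $\mathcal S$, let $r_i(\mathcal S)$ be the squared norm of the projection of $e_i$ onto $\mathcal S$. We write $r_i(w)$ when $\mathcal S$ is the row space of $w$.

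We also write $r_i^{\rm top}(w)$ when $\mathcal S$ is spanned by the $K$ leading right singular vectors of $w$. Since $r_i^{\rm top}(w)\le r_i(w)\le1$, every formula for $1-r_i^{\rm top}$ below is an upper bound on $1-r_i$.

**Theorem 3.2** (Exact representability of minimizers). *With high probability, all minimizers $w_k$ of $\mathcal L_k$ and $\bar w$ of the global objective satisfy, for all $i,k\in[K]$,*

$$1-r_i^{\rm top}(w_k)=(1+O(K^{-1}))\cdot\begin{cases}\nu^2,&i\ne k,\\ d^{3/5}/n,&i=k,\end{cases}\qquad 1-r_i^{\rm top}(\bar w)=(1+O(K^{-1}))\frac{\nu^2}K.$$

Call a learner *equivariant* if applying an orthogonal matrix to all its samples applies the same matrix to the law of its output subspace. This excludes learners that know the coordinate axes in advance.

**Theorem 3.3** (Lower bound). *Consider an equivariant learner that sees all samples, labels and source indices, and returns a subspace of dimension at most $m$. With high probability,*

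$$1-r_i\ge\big(1-m/d-o(1)\big)\,\nu^2/K\qquad\text{for all }i\in[K].$$

*If it sees only source $k$, replace $\nu^2/K$ by $\nu^2$ for $i\ne k$ and by $d^{3/5}/n$ for $i=k$. For an arbitrary learner, the same bounds hold for at least one rotation of the model.*

**Intuition & implication.** For $m=o(d)$, the three errors in Theorem 3.2 are therefore optimal, and they are also the errors of the full row spaces. The earlier local bound $O(d^{-4/5})$ is tight precisely when $n\asymp d$. The global error is smaller by a factor $K$. The previously excluded direction $e_k$ is learned too, though less accurately, because its variance at source $k$ is small.

## 4 FedAvg Stays Optimal Even When Local Training Is Long

We turn to question (ii). Let $\operatorname{unif}(\mathcal M)$ be the uniform probability vector on $\mathcal M\subseteq[K]$. Define the *memory* of a schedule by

$$\pi_1=\operatorname{unif}(\mathcal M_0),\qquad \pi_{t+1}=e^{-h_t}\pi_t+(1-e^{-h_t})\operatorname{unif}(\mathcal M_t). \tag{3}$$

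It always satisfies $1/K\le\|\pi_t\|_2^2\le1/(\rho K)$.

**Theorem 4.1** (Exact representability of FedAvg). *There is a constant $c_0>0$ for which the following holds with high probability. For every schedule, every $i\in[K]$, and every $t$ with $\sum_{j=1}^{t-1}\min(h_j,1)\ge3\log n$,*

$$1-r_i(w^t)\ \le\ 1-r_i^{\rm top}(w^t)=\big(1+O(d^{-c_0})\big)\,\frac{4d^{1/5}}{n}\,\|\pi_t\|_2^2. \tag{4}$$

*If all $h_j\ge\log d$, then (4) holds for every $t\ge C\log n/\log d$. This is a bounded number of rounds when $n=\operatorname{poly}(d)$.*

**Corollary 4.2** (Local training and participation). *Let $t$ be as in Theorem 4.1.*

*(a) With full participation, $1-r_i^{\rm top}(w^t)=(1+o(1))\nu^2/K$ with high probability, uniformly over the local training times.*

*(b) Let $h_j=h$ for $j\ge1$, where $h$ and $t$ are deterministic and may depend on $d$. Let the $\mathcal M_j$ be independent uniform subsets of size $\lceil\rho K\rceil$. Then, uniformly in $i\in[K]$,*

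$$1-r_i^{\rm top}(w^t)=\frac{\nu^2}{K}\Big(1+\frac{1-\rho}{\rho}\tanh\frac h2+o_{\mathbb P}(1)\Big).$$

**Intuition & implication.** The sources differ substantially: for each pair, some direction has about $\tau^2$ times more variance at one than at the other. However, each source distorts the shared model mainly along its own axis, so averaging dilutes these distortions. Sampling noise then dominates the error. The noise of different sources lies in almost orthogonal subspaces, and a round of length $h$ replaces a fraction $1-e^{-h}$ of the stored noise by that of the participants. FedAvg thus has effective sample size $n/\|\pi_t\|_2^2$.

With full participation, increasing $h$ up to $1$ reduces the guaranteed number of rounds proportionally, and no value of $h$ harms the leading error. With partial participation, the cost rises from $1$ to $1/\rho$ as $h$ increases.

## 5 Extensions

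### 5.1 Comparison with averaging subspaces

A standard distributed PCA method averages the local rank-$K$ spectral projectors and takes the leading eigenspace (Fan et al., 2019). This discards the information that source $k$ estimates $e_k$ poorly.

**Proposition 5.1.** *With high probability, this method has $1-r_i=(1+o(1))\,d^{3/5}/(K^2n)$ for all $i\in[K]$. Its error exceeds that in Corollary 4.2(a) by a factor $\Theta(d^{7/20})$.*

### 5.2 Discrete local steps

For fixed data and a finite schedule, gradient descent converges to (2) as its step size tends to zero. The proof shows that $w^t$ has a gap after its $K$-th singular value, so $r_i^{\rm top}$ is continuous there. Hence (4) also holds for gradient descent with a sufficiently small step. We do not quantify that step size.

## 6 Conclusion

In the linear Dec-SSL model, the representability guarantee extends from exact minimizers to the FedAvg iterates, and with full participation its leading constant is optimal. The analysis uses this particular data model, a participation fraction bounded away from zero, and a first round of logarithmic length. Removing these restrictions remains open.

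## References

- T. T. Cai, Z. Ma, Y. Wu. Sparse PCA: optimal rates and adaptive estimation. *Annals of Statistics*, 2013.
- X. Chen, N. Yang, S. Wang, D. Yuan. Understanding the robustness of distributed self-supervised learning frameworks against non-IID data. arXiv:2607.02447, 2026.
- L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. FedAvg with fine tuning: local updates lead to representation learning. *NeurIPS*, 2022.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- J. Fan, D. Wang, K. Wang, Z. Zhu. Distributed estimation of principal eigenspaces. *Annals of Statistics*, 2019.
- D. Garber, O. Shamir, N. Srebro. Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*, 2017.
- S. Jing et al. FedSC: provable federated self-supervised learning with spectral contrastive objective over non-i.i.d. data. arXiv:2405.03949, 2024.
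- S. P. Karimireddy et al. SCAFFOLD: stochastic controlled averaging for federated learning. *ICML*, 2020.
- X. Li, S. Wang, K. Chen, Z. Zhang. Communication-efficient distributed SVD via local power iterations. *ICML*, 2021.
- H. Liu, J. Z. HaoChen, A. Gaidon, T. Ma. Self-supervised learning is more robust to dataset imbalance. *ICLR*, 2022.
- C. Ma, T. Obuchi. Understanding head geometry and dynamics in federated regression through a natural solution selection rule. arXiv:2609.39464, 2026.
- D. Makhija, N. Ho, J. Ghosh. Federated self-supervised learning for heterogeneous clients. arXiv:2205.12493, 2022.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- H. Mohammadi, M. Tinati, S. Tu, M. Soltanolkotabi, M. Jovanović. Stability properties of gradient flow dynamics for the symmetric low-rank matrix factorization problem. arXiv:2411.15972, 2024.
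- B. Nadler. Finite sample approximation results for principal component analysis: a matrix perturbation approach. *Annals of Statistics*, 2008.
- R. Pathak, M. Wainwright. FedSplit: an algorithmic framework for fast federated optimization. *NeurIPS*, 2020.
- D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
- L. Wang, K. Zhang, Y. Li, Y. Tian, R. Tedrake. Does learning from decentralized non-IID unlabeled data benefit from self supervision? *ICLR*, 2023. arXiv:2210.10947.
- W.-Y. Yan, U. Helmke, J. B. Moore. Global analysis of Oja's flow for neural networks. *IEEE Transactions on Neural Networks*, 1994.

# Supplementary Materials

## A Detailed Related Work

**Federated self-supervised learning.** The model and the representability vector are due to Wang et al. (2023), building on Liu et al. (2022). Wang et al. also suggested that similar local minimizers should permit many local updates. Chen et al. (2026) state errors of order $d^{-3/5}$ for contrastive objectives and $d^{-4/5}$ for masked objectives. Those bounds do not describe dependence on sample size or local training time. Makhija et al. (2022) and Jing et al. (2024) give optimization guarantees for modified algorithms.

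We do not use the proof of Wang et al. It treats $\mathbb EX_k$ as diagonal, and its last sum ranges over all $d$ eigenvectors. The nonzero mean of the $q_i$ in fact creates an eigenvalue $K$ times larger than the bulk, which matters for the dynamics.

**Decentralized representation learning.** Collins et al. (2022) prove subspace recovery by FedAvg for supervised regression with population gradients. Ma & Obuchi (2026) identify the limit of averaging regression heads when every client returns its closest exact minimizer. Distributed PCA methods use dedicated aggregation or normalization steps (Garber et al., 2017; Fan et al., 2019; Li et al., 2021).

**Techniques.** The perturbation and Bayesian arguments behind §3 are of a classical kind; see Nadler (2008) and Cai et al. (2013) for related PCA results. Solving such flows through a Riccati equation goes back at least to Yan et al. (1994). Our splitting of the factor follows Stöger & Soltanolkotabi (2021). The decoupling of the Schur complement, which underlies Lemma B.3(d,e), appears in Mohammadi et al. (2024).

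**Our focus.** The new part is the control of averages of different nonlinear flows, uniformly in their duration and with errors smaller than the statistical error.

## B Theoretical Analysis

**Notation.** We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $M^+$ for the pseudoinverse. A vector or matrix is $O(a)$ if its norm is at most $Ca$. Constants depend only on $\rho$ and the constants in the data model, and $d$ is sufficiently large. For positive semidefinite matrices, $\asymp$ refers to the Loewner order. Derivatives of norms are upper right derivatives. We write $\bar s=\min(s,1)$.

Identify $\mathbb R^K$ with $\operatorname{span}(e_1,\dots,e_K)$, padding with zeros when needed. Multiply all samples by $2/\tau$, keep the name $X_k$, and put $W=2w^\top/\tau$. Then (2) becomes

$$\dot W=(X-WW^\top)W \tag{5}$$

with $X=X_k$. Let $\epsilon=4/\tau^2$ and $\sigma=2\mu/\tau$, so that $\epsilon\asymp\sigma\asymp K^{-8}$ and $\nu=\sigma\sqrt{d/n}\le\sigma$. Define

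$$\mathbf 1=\sum_{i\le K}e_i,\qquad u=\frac{\mathbf 1}{\sqrt K},\qquad U=I_K-uu^\top,\qquad B=I_K+\mathbf 1\mathbf 1^\top,$$

$$u_k=\frac{\mathbf 1-e_k}{\sqrt{K-1}},\qquad U_k=I_K-u_ku_k^\top-e_ke_k^\top,\qquad B_k=Ku_ku_k^\top+U_k+\epsilon e_ke_k^\top.$$

Note that $UU_k=U_k$ and $B_k+I_K\asymp B$. Along $\mathbb R^K\oplus\mathbb R^{d-K}$, write

$$X_k=\begin{pmatrix}A_k&E_k^\top\\E_k&D_k\end{pmatrix},\qquad W=\begin{pmatrix}S\\N\end{pmatrix}.$$

We use the following Gaussian bound (Davidson & Szarek, 2001). For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+a$ of $\sqrt p$ with probability at least $1-2e^{-a^2/2}$.

### B.1 Deferred proofs in §3 and §5.1

**Lemma B.1** (Data). *With high probability, for all $k$,*

$$\|B_k^{-1/2}A_kB_k^{-1/2}-I\|\lesssim K^{-8},\qquad \|D_k\|\lesssim\sigma^2,\qquad E_k=\nu J_kA_k^{1/2},$$

*where $J=[J_1,\dots,J_K]$ satisfies $\|J^\top J-I\|\lesssim K^{-9}$. The first bound also holds for the samples with their Gaussian noise removed.*

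*Proof.* The first $K$ coordinates of a majority sample are $\pm\sqrt\epsilon e_k-(\mathbf 1-e_k)-\sum_{i\ne k}\varepsilon_ie_i+\sigma\xi$, with independent signs $\varepsilon_i$. Their second moment, averaged over the two classes, is $B_k+\sigma^2I$.

After multiplication by $B_k^{-1/2}$, these vectors and their rare-class counterparts have bounded sub-Gaussian norm. Bernstein's inequality on a $1/4$-net bounds the empirical fluctuation by $C\sqrt{K/n}$ with probability $1-2e^{-K}$. The bias is $O(\sigma^2/\epsilon+d^{1/5}/n)=O(K^{-8})$. The same argument applies without noise.

The Gaussian bound gives the estimate for $D_k$. Conditionally on the first $K$ coordinates of all samples, the matrices $\sqrt n\,\sigma^{-1}E_kA_k^{-1/2}$ are independent and standard Gaussian. Thus $\sqrt d\,J$ is standard Gaussian of size $(d-K)\times K^2$, and the Gaussian bound applies again. ∎

We work on this event from now on.

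**Lemma B.2** (Leading eigenspace). *Let $X\succeq0$ have blocks $A\succ0$, $E$ and $D$, with $\|D\|\|A^{-1}\|\le\frac12$ and $\|EA^{-1}\|\le\frac14$. Then $\lambda_K(X)\ge\lambda_{\min}(A)$ and $\lambda_{K+1}(X)\le\|D\|$. The leading $K$-dimensional eigenspace is the graph of a matrix $T^*$, and*

$$\|T^*-EA^{-1}\|\le3\|D\|\|A^{-1}\|\|EA^{-1}\|,\qquad 1-r_i=(1+O(\|T^*\|^2))|T^*e_i|^2.$$

*Proof.* The eigenvalue bounds follow from interlacing. Let $V=\binom{V_1}{V_2}$ be an orthonormal basis of the complementary eigenspace, with $XV=V\hat D$. That space meets $\mathbb R^K$ only at zero, so $V_2$ is invertible and $T^{*\top}=-V_1V_2^{-1}$. The first block of the eigenvalue equation reads

$$V_1=-A^{-1}E^\top V_2+A^{-1}V_1\hat D.$$

Hence $\|V_1\|\le2\|EA^{-1}\|\le\frac12$ and $\|V_2^{-1}\|\le2/\sqrt3$, which gives the bound on $T^*$. The distance from $e_i$ to the graph is $|(I+T^*T^{*\top})^{-1/2}T^*e_i|$. ∎

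For $X_k$, the lemma gives

$$T_k^*=\nu J_kA_k^{-1/2}+O(K^{-4}\nu),\qquad \|T_k^*\|\lesssim K^4\nu\lesssim K^{-4}. \tag{6}$$

Let $F_k$ be the projector onto this eigenspace, so that $F_k=I_K+O(K^{-4})$.

**Proof of Theorem 3.2.** Up to a constant, (1) is half the squared Frobenius distance from $w^\top w$ to the second-moment matrix. By the Eckart–Young theorem, the leading right singular space of a minimizer is the leading eigenspace of that matrix.

*For local dataset $k$.* Apply (6), with $(B_k^{-1})_{ii}=1-1/K$ for $i\ne k$ and $(B_k^{-1})_{kk}=1/\epsilon$. Note that $\nu^2/\epsilon=d^{3/5}/n$.

*For the global dataset.* Let bars denote averages over $[K]$. Up to relative error $O(K^{-8})$ in the Loewner order, $\bar E^\top\bar E$ equals $\nu^2\bar A/K$, and $\bar A$ equals

$$\bar B=(1+\epsilon/K)I_K+(1-2/K)\mathbf 1\mathbf 1^\top.$$

Since $(\bar B^{-1})_{ii}=1+O(1/K)$, Lemma B.2 finishes the proof. ∎

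**Proof of Proposition 5.1.** The blocks of $F_k$ are $I+O(K^{-8})$, $T_k^*+O(K^{-4}\nu)$ and $O(K^{-8})$. By Lemma B.2, the leading eigenspace of $\bar F$ is the graph of $\frac\nu K\sum_kJ_kA_k^{-1/2}+O(K^{-4}\nu)$. Its error is therefore

$$(1+o(1))\frac{\nu^2}{K^2}\sum_k(B_k^{-1})_{ii}=(1+o(1))\frac{\nu^2}{K^2\epsilon}.\qquad∎$$

**Proof of Theorem 3.3.** Rotate the model by a Haar orthogonal matrix $\mathcal R$. The observations are $x_j=\mathcal Rz_j+\sigma\xi_j$, where the $z_j\in\mathbb R^K$ are the noiseless samples and the standard Gaussian vectors $\xi_j$ are independent of $\mathcal R$.

Fix $i$ and put $v=Ue_i/|Ue_i|$. Condition on the labels, all $z_j$, and the restriction of $\mathcal R$ to $\mathbb R^K\cap v^\perp$. Then $\theta=\mathcal Rv$ is uniform on the sphere of a known space $\mathcal H$ of dimension $d-K+1$. Let

$$\mathcal I=\sum_j(v^\top z_j)^2=(1+o(1))Kn,\qquad g=\mathcal I^{-1}\sum_j(v^\top z_j)\Pi_{\mathcal H}x_j.$$

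The vector $g-\theta$ is centered Gaussian on $\mathcal H$ with covariance $\sigma^2\mathcal I^{-1}I$. Since $\sigma^2d/\mathcal I=o(1)$, chi-square concentration shows that the angle $\varphi$ between $g$ and $\theta$ satisfies $\sin^2\varphi=(1+o(1))\sigma^2d/\mathcal I$.

The posterior density of $\theta$ is proportional to $\exp(\mathcal I g^\top\theta/\sigma^2)$. So, given the observations and $\varphi$, the direction $\omega$ of the component of $\theta$ orthogonal to $g$ is uniform in $\mathcal H\cap g^\perp$. For the output $\mathcal S$, the space $\mathcal H'=\mathcal H\cap g^\perp\cap\mathcal S^\perp$ has dimension at least $d-K-m$. Consequently,

$$\operatorname{dist}(\mathcal Re_i,\mathcal S)^2\ge(v^\top e_i)^2\sin^2\varphi\,|\Pi_{\mathcal H'}\omega|^2\ge(1-m/d-o(1))\,\sigma^2d/\mathcal I.$$

The two concentration steps fail with probability $o(K^{-2})$, which permits a union bound over $i$.

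For a single source, take $v=U_ke_i/|U_ke_i|$ if $i\ne k$ and $v=e_k$ otherwise. Then $\mathcal I$ is $(1+o(1))n$ or $(1+o(1))\epsilon n$, respectively.

Finally, some fixed rotation has failure probability at most the Haar average. For an equivariant learner, all rotations have the same failure probability. ∎

### B.2 Properties of the local flow

For any orthogonal splitting $W=\binom SN$ in which $S$ has full row rank, put

$$P=SS^\top,\qquad T=NS^+,\qquad \Pi=S^+S,\qquad Z=N-TS=N(I-\Pi).$$

**Lemma B.3.** *Let $W$ solve (5) with $X\succeq0$, and let $A,E,D$ be the blocks of $X$ in the splitting.*

*(a) If $F$ is a spectral projector of $X$, then $z=\|FW\|$ satisfies $\dot z\le(\|FX\|-z^2)z$.*

*(b) We have $W(s)W(s)^\top\preceq X+\frac1{2s}I$. Also, $W(s)W(s)^\top\preceq\Gamma$ for every $\Gamma\succ0$ that commutes with $X$ and dominates both $X$ and $W(0)W(0)^\top$. If $A\succ0$, then*

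$$\|A^{-1/2}(I-e^{-sA})S(s)\|^2\le3/2. \tag{7}$$

*(c) As long as $P$ is invertible,*

$$\begin{aligned}
\dot T&=E-TA+(D-TE^\top)T+ZZ^\top(EP^{-1}-2T),\\
\tfrac d{ds}P^{-1}&=-P^{-1}(A+E^\top T)-(A+T^\top E)P^{-1}+2(I+T^\top T),\\
\|\dot\Pi\|&=\|Z^\top(EP^{-1}-T)S\|,\\
\tfrac d{ds}\|Z\|&\le(\|D-TE^\top\|-\|Z\|^2)\|Z\|.
\end{aligned}$$

*(d) If $E=0$, $P(0)\succ0$ and $\omega=\lambda_{\min}(A)-\|D\|>0$, then $P$ stays invertible and*

$$\|T(s)\|\le e^{-\omega s}\|T(0)\|,\qquad \|P(s)^{-1}-A^{-1}\|\le e^{-2\omega s}\big(\|P(0)^{-1}-A^{-1}\|+2s\|T(0)\|^2\big).$$

*(e) Let $\hat u$ be a unit eigenvector of $X$ with $W(0)^\top\hat u\ne0$. Put $p=W^\top\hat u/|W^\top\hat u|$, $y=Wp$ and $V=W-yp^\top$. Then*

$$\dot p=-V^\top y,\qquad \dot y=(X-|y|^2I-2VV^\top)y,\qquad V=V^\circ G.$$

*Here $V^\circ$ solves (5) from $V(0)$, and the orthogonal matrix $G$ solves $\dot G=G(p\dot p^\top-\dot pp^\top)$ with $G(0)=I$. Moreover, $Gp=p(0)$, $V^\circ p(0)=0$ and $\hat u^\top V^\circ=0$.*

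*Proof.* (a) Differentiate $(FW)(FW)^\top$ and use $W^\top W\succeq(FW)^\top FW$.

(b) The matrix $Q=WW^\top$ solves $\dot Q=XQ+QX-2Q^2$. For positive definite initial data,

$$Q(s)^{-1}=e^{-sX}Q(0)^{-1}e^{-sX}+2\int_0^se^{-2s'X}ds'.$$

The last term dominates both $(X+\frac1{2s}I)^{-1}$ and $(I-e^{-2sX})\Gamma^{-1}$. This proves the two bounds, and singular initial data follow by continuity. Compressing the first bound gives $P\preceq A+\frac1{2s}I$. Then (7) follows from

$$\lambda^{-1}(1-e^{-s\lambda})^2\big(\lambda+\tfrac1{2s}\big)\le\tfrac32. \tag{8}$$

(c) Since $ZS^\top=0$, equation (5) gives

$$\dot S=\big(A+E^\top T-P(I+T^\top T)\big)S+(E^\top-PT^\top)Z,$$

$$\dot TS+\dot Z=\dot N-T\dot S=(E-TA)S+(D-TE^\top-ZZ^\top)N.$$

The first line yields the formula for $P^{-1}$, and that for $\|\dot\Pi\|=\|S^+\dot S(I-\Pi)\|$. Multiply the second line by $S^\top$ and use $\dot ZS^\top=-Z\dot S^\top$ to obtain $\dot T$. Multiplying it by $Z^\top$ gives $\dot ZZ^\top=(D-TE^\top-ZZ^\top)ZZ^\top$, which proves the last claim.

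(d) The equation $\dot S=AS-SW^\top W$ preserves rank. By (c), $\dot T=(D-2ZZ^\top)T-TA$. Integrate this equation and then the one for $P^{-1}$.

(e) The vector $W^\top\hat u$ solves the linear equation with matrix $\lambda I-W^\top W$, where $\lambda$ is the eigenvalue. It therefore never vanishes, and differentiation gives $\dot p$ and $\dot y$. Subtracting the derivative of $yp^\top$ from (5) gives

$$\dot V=(X-VV^\top)V+V(p\dot p^\top-\dot pp^\top),$$

which $V^\circ G$ also solves. The vector $Gp$ has derivative zero. Both $V^\circ p(0)$ and $\hat u^\top V^\circ$ solve homogeneous linear equations with zero initial value. ∎

Lemma B.1 gives $X_k=B_k+O(K^{-7})$. By the Weyl and Davis–Kahan inequalities, the spectrum of $X_k$ has three parts.

- The *top* eigenpair is $\lambda_k=K+O(K^{-7})$, $\hat u_k=u_k+O(K^{-7})$. We put $y_k^*=\sqrt{\lambda_k}\,\hat u_k=\mathbf 1-e_k+O(K^{-1/2})$.
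- The *bulk* consists of $K-2$ eigenvalues $1+O(K^{-7})$, with projector $\hat U_k=U_k+O(K^{-7})$.
- All other eigenvalues are $O(K^{-7})$. The projector onto the $K$-th, or *weak*, eigenvector is $F_k-\hat U_k-\hat u_k\hat u_k^\top=e_ke_k^\top+O(K^{-4})$.

The same description applies to $A_k$, whose weak eigenvalue is of order $\epsilon$.

### B.3 Averaging preserves the signal

Fix a set $\mathcal M$ with $|\mathcal M|\ge\rho K$. Write $\operatorname{avg}$ and $\operatorname{rms}$ for the mean and root mean square over $k\in\mathcal M$. For any vectors $v$ and $g_k$,

$$\operatorname{rms}|e_k^\top v|\lesssim\frac{|v|}{\sqrt K},\qquad \|\operatorname{avg}e_kg_k^\top\|\lesssim\frac{\operatorname{rms}|g_k|}{\sqrt K},\qquad |\operatorname{avg}J_kg_k|\lesssim\frac{\operatorname{rms}|g_k|}{\sqrt K}. \tag{9}$$

These bounds are deterministic on the event of Lemma B.1, so the $g_k$ may depend on the data.

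**Lemma B.4** (Bulk). *Let $K^{-25}\le\alpha\le1$, and let $R=UR$ have $K-1$ singular values of order $\alpha$. Let $R(s)$ solve (5) from $R$ with $X=I$. Let $V_k^\circ$ solve (5) with $X=X_k$, where*

$$\hat u_k^\top V_k^\circ(0)=0,\qquad F_kV_k^\circ(0)=R+O(K^{-1/2}\alpha),\qquad (I-F_k)V_k^\circ(0)=O(K^{-3}).$$

*Then $V_k^\circ$ and $\dot V_k^\circ$ are $O(1)$. For some constant $c\in(0,\frac14]$, all $s\ge0$ and all $a\in\mathbb R^m$,*

$$\operatorname{rms}|(U_kV_k^\circ(s)-R(s))a|\lesssim K^{-c}|a|, \tag{10}$$

$$\operatorname{avg}[V_k^\circ(s)-V_k^\circ(0)]=R(s)-R+O(K^{-c}\bar s). \tag{11}$$

*Proof.* Put $Y_k=F_kV_k^\circ$, $s_0=\log(1/\alpha)$ and $g(s)=\min(1,\alpha e^s)$. We have $\hat u_k^\top V_k^\circ=0$ at all times. Lemma B.3(a) gives $\|Y_k\|+\|R(s)\|\lesssim g$ and $(I-F_k)V_k^\circ=O(K^{-3})$. The first assertion follows, as do

$$\dot Y_k=(I-e_ke_k^\top)Y_k-Y_kY_k^\top Y_k+O(K^{-4}g),$$

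$$V_k^\circ=U_kV_k^\circ+e_ke_k^\top V_k^\circ+O(K^{-3}). \tag{12}$$

*Moderate times.* For a family $M=(M_k)$, let $\|M\|_\star$ be the larger of $\sup_{|a|=1}\operatorname{rms}|M_ka|$ and $\sup_{|v|=1}\operatorname{rms}|M_k^\top v|$. Take $M_k=Y_k-R(s)$. Suppressing $s$, we have

$$Y_kY_k^\top Y_k-RR^\top R=M_kR^\top R+Y_kM_k^\top R+Y_kY_k^\top M_k.$$

When this acts on a fixed vector, $M_k$ or $M_k^\top$ acts on a vector independent of $k$. The analogous expansion holds for the transpose. The cubic difference therefore has $\star$-norm $O(g^2\|M\|_\star)$.

The linear difference equals both $(I-e_ke_k^\top)M_k-e_ke_k^\top R$ and $M_k-e_ke_k^\top Y_k$. Use the first form for right test vectors and the second for left test vectors. By (9),

$$\|\dot M\|_\star\le(1+Cg^2)\|M\|_\star+CK^{-1/2}g. \tag{13}$$

Since $\int_0^{s_0}g^2\le\frac12$, Grönwall's inequality gives $\|M(s)\|_\star\lesssim K^{-1/2}(1+s_0)e^{C_1(s-s_0)_+}$ for a constant $C_1\ge1$. Hence $\|M\|_\star\lesssim K^{-1/4}$ until $s_*=s_0+(\log K)/(8C_1)$. With (9) and (12), this proves (10) for $s\le s_*$.

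*Long times.* Restrict $V_k^\circ$ to $\hat u_k^\perp$ and apply Lemma B.3(d), with the bulk eigenspace as the first block. The gap is $1-O(K^{-7})$. Since $UU_k=U_k$, the first block initially has smallest singular value $\gtrsim\alpha$, so $\|T(0)\|\lesssim1/\alpha$. For $s\ge s_*$ we obtain

$$\|T\|+\|P-A\|\lesssim e^{-(s-s_0)/2}.$$

The derivative of this block is $(A-P)S-PT^\top N$. Thus $\hat U_kV_k^\circ$ moves by $O(K^{-c})$ in total after $s_*$, for a suitable $c$.

The same holds for $R(s)$. Its singular vectors are constant, and each nonzero singular value $z$ satisfies

$$z(s)^{-2}-1=e^{-2s}(z(0)^{-2}-1). \tag{14}$$

This proves (10) for all $s$.

For $s\ge1$, (11) follows from (9), (10) and (12). For $s\le1$, (13) gives $\|\dot M\|_\star\lesssim K^{-1/2}$, while $(I-F_k)\dot V_k^\circ=O(K^{-3})$. Integration gives (11). ∎

Given $S\in\mathbb R^{K\times m}$ with $S^\top u\ne0$, write

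$$q=S^\top u/|S^\top u|,\qquad y=Sq,\qquad R=S-yq^\top.$$

Then $UR=R$ and $Rq=0$. Call $S$ **aligned** if $|y-\mathbf 1|\le K^{-1/4}$ and the $K-1$ leading singular values of $R$ are within $\kappa=K^{-c/2}$ of $1$. In that case $SS^\top=yy^\top+RR^\top\asymp B$.

We choose $c$ to suit both applications of Lemma B.4 below. The implicit constants in those applications do not depend on $\kappa$. Primes denote quantities after a round. The objects of Lemma B.3(e) at source $k$, formed with $\hat u_k$, are $p_k,y_k,V_k,V_k^\circ,G_k$.

**Lemma B.5** (First round). *With high probability over $W^0$, for all $\mathcal M$ and $h\ge2\log d$, the first round gives an aligned $S'$ and $\|N'\|\lesssim\sigma$.*

*Proof.* Let $\alpha=2\sqrt m/(\tau d)$. As $m\ge2K$, the Gaussian bound shows that all singular values of $S^0$ are of order $\alpha$, and that $\|W^0\|\lesssim\alpha\sqrt{d/m}\lesssim K^{-14}$. The matrix $F_k-I_K$ has rank at most $2K$ and is independent of $W^0$. Hence also $F_kW^0=S^0+O(K^{-4}\alpha)$ for all $k$, with high probability.

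It follows that $p_k(0)=q+O(K^{-1/2})$ and $F_kV_k(0)=R+O(K^{-1/2}\alpha)$. By interlacing, $R$ has $K-1$ singular values of order $\alpha$. So Lemma B.4 applies.

Next apply Lemma B.3(d) with first block $\operatorname{span}(\hat u_k)$. In this splitting $y_k=\sqrt P(\hat u_k+T)$, with $P\lesssim K$, $P(0)\asymp\alpha^2$ and $|T(0)|\lesssim K^{10}$. The gap is at least $K/2$. Therefore $y_k(h)=y_k^*+O(1/K)$. Since $\|V_k(s)\|\lesssim K^{-14}e^{2s}$,

$$\|G_k(h)-I\|\le\int_0^h|\dot p_k|\,ds\lesssim\int_0^\infty K^{-14+1/2+10}e^{(2-K/2)s}ds\lesssim K^{-4}.$$

At time $h$ we thus have $p_k=q+O(K^{-1/2})$, $u^\top V_k=O(K^{-1/2})$ and $\operatorname{avg}V_k=R(h)+O(K^{-c})$. Averaging $y_kp_k^\top+V_k$ gives $q'=q+O(K^{-1/2})$. Hence $p_k^\top q'=1-O(1/K)$ and $V_kq'=O(K^{-1/2})$. Using $|Uy_k|\lesssim1$, we get

$$y'=\mathbf 1+O(K^{-1/2}),\qquad R'=US'(I-q'q'^\top)=R(h)+O(K^{-c}).$$

By (14), the nonzero singular values of $R(h)$ are $1+O(d^{-1})$, so $S'$ is aligned. Finally, Lemma B.3(b) with $\Gamma=X_k+\|W^0\|^2I$ gives $\|N_k(h)\|\lesssim\sigma$. ∎

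For a round of length $h$, put $\beta=\min(h,1/K)$, so that $\bar h/K\le\beta\le\bar h$ and $K\beta\asymp1-e^{-Kh}$. Let $S_k$ be the first block of the model returned by source $k$.

**Lemma B.6** (Later rounds). *Let $S$ be aligned and $\|N\|\lesssim K^{-7}$. For every $h>0$, the matrix $S'$ is aligned, and*

$$y'=y+O(K\beta),\qquad S_kq'=y+O(1). \tag{15}$$

*If $v=Uv$ is a unit vector and $a=S'^+v$, then $|a|=1+O(\kappa)$ and*

$$\operatorname{rms}|u_k^\top S_ka|\lesssim K^{-3/4}+K^{-1/2}\bar h,\qquad \operatorname{rms}|U_kS_ka-v|\lesssim K^{-c}. \tag{16}$$

*Proof. Local motion.* We have $W^\top y_k^*=(K+O(\sqrt K))q-R^\top e_k+O(K^{-1/2})$. Hence

$$p_k(0)=q-K^{-1}R^\top e_k+O(K^{-3/2}),\quad y_k(0)=y+O(1/K),\quad V_k(0)=R+O(K^{-1/2}). \tag{17}$$

Also $(I-F_k)V_k(0)=O(K^{-4})$, so Lemma B.4 applies with $\alpha=1$.

Let $\chi=y_k-y_k^*$, so that $\chi(0)=e_k+(y-\mathbf 1)+O(K^{-1/2})$. Since $V_k^\top y_k^*=0$, Lemma B.3(e) gives $\dot p_k=-V_k^\top\chi$. While $|\chi|\le2$, it also gives

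$$\dot\chi=(X_k-\lambda_kI-2y_k^*y_k^{*\top})\chi+O(\sqrt K|\chi|)=-K(I+uu^\top)\chi+O(\sqrt K|\chi|).$$

Thus $|\chi(s)|\le2e^{-Ks/2}$ for all $s$. With $\Theta_s=e^{-Ks(I+uu^\top)}$, Duhamel's formula gives $\chi(s)=\Theta_s\chi(0)+O(\sqrt Kse^{-Ks/2})$. Note also that $\Theta_se_k=e^{-Ks}e_k+O(\sqrt Kse^{-Ks})$. In particular,

$$\chi(s)=e^{-Ks}e_k+O(K^{-1/4}e^{-Ks/4}),\qquad \int_0^h|\dot p_k|\,ds\lesssim\beta,\qquad V_k(s)=R+O(K^{-1/2}+s).$$

Write $\Delta$ for the increment from time $0$ to time $h$. We obtain

$$\begin{aligned}
\Delta y_k&=-(1-e^{-Kh})e_k-(I-\Theta_h)(y-\mathbf 1)+O(K^{1/2}\beta)\\
&=-(1-e^{-Kh})e_k+O(K^{3/4}\beta),\\
\Delta p_k&=-K^{-1}(1-e^{-Kh})R^\top e_k+O(K^{-1/4}\beta).
\end{aligned} \tag{18}$$

*Averaging.* Let $Q=I-qq^\top$, and expand

$$\Delta W_k=\Delta y_k\,p_k(0)^\top+y_k(h)\Delta p_k^\top+\Delta V_k^\circ+V_k^\circ(h)(G_k(h)-I).$$

We use the following facts about the four terms.

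1. We have $Qp_k(s)=O(1/K)$ for all $s$, and $q^\top p_k(0)=1-O(K^{-2})$.
2. We have $u^\top y_k(h)=\sqrt K+O(1)$ and $Uy_k(h)=-(1-e^{-Kh})e_k+O(K^{-1/4})$. Also $\Delta p_k=O(\beta)$ and $\operatorname{avg}\Delta p_k=O(K^{-1/4}\beta)$.
3. The matrix $\Delta V_k^\circ=O(\bar h)$ is annihilated by $\hat u_k$ on the left and by $p_k(0)$ on the right. So $u^\top\Delta V_k^\circ=O(K^{-1/2}\bar h)$ and $\Delta V_k^\circ q=O(\bar h/K)$.
4. The last term equals $-\int_0^hV_k^\circ(h)G_k\dot p_kp_k^\top ds$. It is $O(\beta)$, and it is $O(\beta/K)$ after right multiplication by $Q$.

Together with (9), (11) and (18), these give

$$\begin{aligned}
S'q-\mathbf 1&=\Theta_h(y-\mathbf 1)+O(K^{1/2}\beta),\\
u^\top S'Q&=O(K^{1/4}\beta+K^{-1/2}\bar h),\\
US'Q&=R(h)+O(K^{-c}\bar h).
\end{aligned}$$

It follows that $|q'-q|\lesssim K^{-1/4}\beta+\bar h/K$. Since $\|S'\|\lesssim\sqrt K$ and $\|US'\|\lesssim1$, replacing $q$ by $q'$ yields

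$$y'-\mathbf 1=\Theta_h(y-\mathbf 1)+O(K^{1/2}\beta),\qquad R'=R(h)+O(K^{-c}\bar h).$$

Therefore $|y'-\mathbf 1|\le e^{-Kh}K^{-1/4}+C(1-e^{-Kh})K^{-1/2}\le K^{-1/4}$. The singular values of $R(s)$ solve $\dot z=-z(z+1)(z-1)$. Hence the nonzero singular values of $R'$ are within $e^{-h}\kappa+CK^{-c}\bar h\le\kappa$ of $1$. This proves alignment, and (15) follows from the same estimates.

*Proof of (16).* We have $a=R'^+v$, so $a\perp q'$ and $|a|=1+O(\kappa)$. By (17) and (18),

$$p_k(h)^\top a=(p_k(h)-q')^\top a=-K^{-1}(2-e^{-Kh})e_k^\top Ra+O(K^{-5/4}+\bar h/K).$$

By (9), its root mean square is $O(K^{-5/4}+\bar h/K)$. Substitute this in $W_k(h)a=y_k(h)p_k(h)^\top a+V_k(h)a$. The first bound follows because $u_k^\top V_k=O(K^{-7})$. The second follows from (10), $\|G_k-I\|\lesssim1/K$ and $R(h)a=v+O(K^{-c})$. ∎

### B.4 Deferred proofs in §4

Put $\zeta=K^{-7}$. Call $W$ **regular** if $S$ is aligned, $\|TB^{1/2}\|\le K^{-15/2}$ and $\|Z\|\le\zeta$. A regular model has $\|N\|\lesssim K^{-7}$, so Lemma B.6 applies to it.

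**Lemma B.7** (Linearization). *Let $W$ be regular, and put*

$$\vartheta=\|TB^{1/2}\|+\nu,\qquad \Psi_k=A_k^{-1/2}(I-e^{-hA_k})S_kS'^+.$$

*Then $\|Z'\|\le\zeta$ and*

$$T'=T+\operatorname{avg}\big[(\nu J_k-TA_k^{1/2})\Psi_k\big]+\mathcal E,\qquad \|\mathcal EB^{1/2}\|\lesssim K^{-3/2}\bar h\vartheta. \tag{19}$$

*Proof.* Note that $\vartheta\lesssim K^{-15/2}$. We first fix a source and drop its index.

*The graph map.* Let $L(s)=T(0)e^{-sA}+EA^{-1}(I-e^{-sA})$. Then $\dot L=E-LA$ and $\|LA^{1/2}\|\lesssim\vartheta$. Choose a constant $C_0\ge2$ with $P(0)^{-1}\preceq C_0A^{-1}$. Consider the maximal interval on which

$$P^{-1}\preceq2C_0A^{-1},\qquad \|(T-L)(A+I)^{1/2}\|\le\vartheta.$$

On this interval, Lemma B.1 gives $\|T\|+\|EP^{-1}\|\lesssim K^4\vartheta=o(1)$ and $\|D-TE^\top\|\lesssim\sigma^2+\vartheta^2=o(\zeta^2)$. Lemma B.3(c) now has three consequences.

First, $\frac d{ds}P^{-1}\preceq-P^{-1}A-AP^{-1}+3I$, which integrates to $P^{-1}\preceq C_0A^{-1}$. Second,

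$$\|Z(s)\|\le\max(\zeta/2,\ \zeta-\zeta^3s/16). \tag{20}$$

Third, $\frac d{ds}(T-L)=-(T-L)A+O(\zeta^2K^4\vartheta)$. Since $\int_0^s\|e^{-s'A}(A+I)^{1/2}\|ds'\lesssim K^8\bar s$,

$$\|(T-L)(A+I)^{1/2}\|\lesssim K^{-2}\bar s\vartheta. \tag{21}$$

Both defining inequalities have improved strictly, so the interval is $[0,\infty)$.

*The row space.* Lemma B.3(b) with $\Gamma=C(X+I)$ gives $P\preceq C(A+I)$. With (7) and (21), this implies $\|TS\|\lesssim\vartheta$. Also $\|EP^{-1}S\|=\|EP^{-1/2}\|\lesssim\nu$. Thus $\|\dot\Pi\|\lesssim\zeta\vartheta$.

For a bound uniform in time, we split $W$ along the leading eigenspace of $X$ and mark the resulting objects by hats. Up to left factors $I+O(K^{-8})$, the two blocks are

$$\tilde S=S+T^{*\top}N=(I+T^{*\top}T)S+T^{*\top}Z,$$

$$\tilde N=N-T^*S=H\tilde S+(I-HT^{*\top})Z,$$

where $H=(T-T^*)(I+T^{*\top}T)^{-1}=O(K^4\vartheta)$.

Since $SZ^\top=0$, the smallest singular value of $\tilde S$ is $\gtrsim K^{-4}$, and it is $\gtrsim1$ at time zero. Projectors of equal rank satisfy $\|\hat\Pi-\Pi\|=\|\hat\Pi(I-\Pi)\|$. The first line and (6) therefore give $\|\hat\Pi-\Pi\|\lesssim K^8\zeta\vartheta$.

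The second line gives $\|\hat Z\|\lesssim\zeta$. Since $Z\tilde S^+=ZZ^\top T^*(\tilde S\tilde S^\top)^{-1}$, it also gives $\|\hat T(0)\|\lesssim K^4\vartheta$. The spectral gap is $\gtrsim\epsilon$, so Lemma B.3(c,d) yields

$$\int_0^\infty\|\dot{\hat\Pi}\|\,ds\lesssim\zeta\cdot K^4\vartheta\cdot\sqrt K\cdot\epsilon^{-1}\lesssim K^{25/2}\zeta\vartheta.$$

Restoring the source index and combining the two bounds,

$$\|\Pi_k(h)-\Pi\|\lesssim\theta:=\zeta\vartheta\min(h,K^{25/2}).$$

*Averaging.* We have $S_kS_k^\top\preceq CB$ and $S'S'^\top\asymp B$. Hence $\|S'^+S_k\|+\|S'^+B^{1/2}\|\lesssim1$, and

$$\|\Pi'-\Pi\|=\|\operatorname{avg}S'^+S_k\Pi_k(h)(I-\Pi)\|\lesssim\theta.$$

Now use $N'=\operatorname{avg}[T_k(h)S_k+Z_k(h)]$. Multiplying by $I-\Pi'$ and applying (20),

$$\|Z'\|\le\max(\zeta/2,\ \zeta-\zeta^3h/16)+C\vartheta\theta\le\zeta.$$

The last inequality holds because $\vartheta^2=o(\zeta^2)$ and $\vartheta^2K^{25/2}=o(1)$.

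Multiply instead by $S'^+B^{1/2}$. The term containing $Z_k(h)$ is $O(\zeta\theta)=O(K^{-3/2}\bar h\vartheta)$. By (21), replacing $T_k(h)$ by $L_k(h)$ costs $O(K^{-2}\bar h\vartheta)$. Since $\operatorname{avg}S_kS'^+=I$, what remains is (19). ∎

Put $\nu_0=\nu/\sqrt K$, $\gamma=\sqrt\kappa$, $b_1=|Ty|$ and $b_2=\|TU\|$. Alignment implies

$$\|TB^{1/2}\|\lesssim b_1+b_2,\qquad \|T\|\lesssim b_2+b_1/\sqrt K. \tag{22}$$

**Lemma B.8** (One-round recursion). *If $W$ is regular, then*

$$T'U=e^{-h}TU+(1-e^{-h})\Big[\nu\operatorname{avg}J_kU+O\big(\gamma(b_1+b_2+\nu_0)\big)\Big], \tag{23}$$

$$b_1'\le e^{-Kh}b_1+C_2(1-e^{-Kh})\big(b_2+\nu_0+b_1/\sqrt K\big). \tag{24}$$

*Proof.* We claim that every unit vector $v=Uv$ satisfies

$$\operatorname{rms}|\Psi_kv-(1-e^{-h})U_kv|\lesssim\gamma\bar h. \tag{25}$$

Let $a=S'^+v$, $g_k=S_ka=O(\sqrt K)$ and $f(\lambda)=\lambda^{-1/2}(1-e^{-h\lambda})$. Then $\Psi_kv=f(A_k)g_k$. We treat the three parts of the spectrum of $A_k$ separately.

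*Top.* Here $f\lesssim\sqrt K\beta$. By (16), the contribution has root mean square $O(K^{-1/4}\bar h)$.

*Bulk.* Here $f=(1-e^{-h})(1+O(K^{-7}))$. By (16), the contribution is $(1-e^{-h})U_kv$, up to an error with root mean square $O(K^{-c}\bar h)$.

*Weak.* Let $\epsilon_k\asymp\epsilon$ be the eigenvalue and $z_k$ the corresponding coordinate of $g_k$. If $h\le K^2$, then $f(\epsilon_k)\le\sqrt{\epsilon_k}h\lesssim K^{-2}\bar h$, which suffices. If $h>K^2$, Lemma B.3(b) gives

$$g_k^\top\big(A_k+\tfrac1{2h}I\big)^{-1}g_k\le|a|^2=1+O(\kappa).$$

By (16), the bulk alone contributes $1-O(K^{-c})$ to the average of the left side. Hence $\operatorname{avg}\big[z_k^2/(\epsilon_k+\frac1{2h})\big]\lesssim\kappa$. Inequality (8) then gives $\operatorname{rms}|f(\epsilon_k)z_k|\lesssim\gamma$. This proves (25).

Insert (25) in (19). Use (9), (22), $A_k^{1/2}U_k=U_k+O(K^{-6})$ and $\operatorname{rms}|U_kv-v|\lesssim K^{-1/2}$. The last bound holds because $u_k^\top v=-e_k^\top v/\sqrt{K-1}$. The result is (23).

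For (24), note that $S'^+y'=q'$. By (15), both $S_kq'$ and $y$ are within $O(1)$ of $\sqrt K$ times the top eigenvector of $A_k$. Since $\|I-e^{-hA_k}\|\lesssim K\beta$,

$$A_k^{1/2}\Psi_ky'=(1-e^{-Kh})y+O(K\beta).$$

Also $|\Psi_ky'|\lesssim K\beta$. For $h\le1$ this follows from the values of $f$ above, and for $h>1$ it follows from (7). Apply (19) to $y'=y+O(K\beta)$ and use (9):

$$T'y'=e^{-Kh}Ty+O\big(K\beta(\|T\|+\nu_0)\big)+O(K^{-3/2}\bar h\vartheta).$$

Now (22) gives (24). ∎

**Proof of Theorem 4.1.** We work on the events of Lemmas B.1 and B.5, which do not depend on the schedule. Let $\Lambda=\max(b_2,\,b_1/(4C_2))$.

*Regularity persists.* For a regular model, (23) and (24) bound each of $b_2'$ and $b_1'/(4C_2)$ by

$$(1-\omega)\Lambda+\omega(\Lambda/2+C_3\nu_0),$$

with $\omega=1-e^{-h}$ and $\omega=1-e^{-Kh}$, respectively. In both cases $\omega\ge\bar h/2$. Hence

$$(\Lambda'-2C_3\nu_0)_+\le e^{-\bar h/4}(\Lambda-2C_3\nu_0)_+. \tag{26}$$

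By Lemma B.5, $W^1$ is regular and $\Lambda_1\lesssim\sigma$. Inductively, (26) gives $\Lambda_t\le\max(\Lambda_1,2C_3\nu_0)=o(K^{-15/2})$. Lemmas B.6 and B.7 supply the other two conditions, so every $W^t$ with $t\ge1$ is regular.

*The leading term.* We have $\Lambda_1\le\nu_0\sqrt n$. Thus $\Lambda_t\lesssim\nu_0$ from the first time that $\sum_{j=1}^{t-1}\bar h_j\ge2\log n$. From then on, (3) and (23) show that

$$\phi_t=\Big\|T_tU-\nu\sum_k\pi_{t,k}J_kU\Big\|$$

satisfies $\phi_t\lesssim\nu_0$ and

$$\phi_{t+1}\le e^{-h_t}\phi_t+C(1-e^{-h_t})\gamma\nu_0. \tag{27}$$

When the sum reaches $3\log n$, a further time of at least $\log n-1$ has passed. Hence $\phi_t\lesssim\gamma\nu_0$.

Write $e_i=Ue_i+u/\sqrt K$. By Lemma B.1 and $\|\pi_t\|_2\ge K^{-1/2}$,

$$|T_te_i|=(1+O(\gamma))\,\nu\|\pi_t\|_2.$$

The matrix $W^t(W^t)^\top$ has blocks $P\asymp B$, $T_tP$ and $NN^\top=O(\zeta^2)$. By Lemma B.2, it has a gap after its $K$-th eigenvalue, and its leading eigenspace is the graph of $T_t+O(\zeta^2\nu_0)$. This proves (4) with $c_0=c/80$.

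*Long rounds.* Suppose all $h_j\ge\log d$. By (23) and (24), the quantity $\tilde\Lambda=b_2+\sqrt\gamma\,b_1$ satisfies $\tilde\Lambda'\le C\sqrt\gamma\,\tilde\Lambda+C\nu_0$. It is therefore $O(\nu_0)$ after $O(\log n/\log d)$ rounds. One more use of (24) gives $b_1\lesssim\nu_0$, and one use of (27) gives $\phi_t\lesssim\gamma\nu_0$. The conclusion follows as before. ∎

**Proof of Corollary 4.2.** In (a), $\pi_t$ is uniform on $[K]$.

In (b), $\pi_t=\sum_{j<t}\omega_j\operatorname{unif}(\mathcal M_j)$, where $\omega_0=e^{-h(t-1)}$ and $\omega_j=(1-e^{-h})e^{-h(t-1-j)}$ for $j\ge1$. These weights sum to one. Since $h(t-1)\to\infty$, we have $\sum_j\omega_j^2=\tanh(h/2)+o(1)$.

The quantity $K\langle\operatorname{unif}(\mathcal M_j),\operatorname{unif}(\mathcal M_l)\rangle$ equals $1/\rho+o(1)$ if $j=l$. Otherwise it is a rescaled hypergeometric variable with mean $1$ and variance $O(1/K)$. The triangle inequality in $L^1$ gives

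$$K\|\pi_t\|_2^2=1+(1/\rho-1)\tanh(h/2)+o_{\mathbb P}(1).$$

Substituting this in (4) completes the proof. ∎
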